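# The Optimal Exponent of Posterior Coresets for Probit Regression with Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of $n$ observations must be kept, with new weights, to preserve the posterior of a probit model in total variation. Assume a Gaussian prior under which every linear predictor has variance at most a fixed number $R^2$, and let $\rho=R^2/(1+R^2)$. In dimensions between $\operatorname{polylog}(n)$ and $n^{o(1)}$, and for any fixed error of at most $1/4$, the worst-case answer is $n^{\rho+o(1)}$. We also determine the exponent for every polynomially small error. The upper bound makes no assumption on the labels or on separability. The lower bound holds for summaries of any form, and on datasets whose loss function has coresets of polylogarithmic size.

**Contents**

1. Introduction
2. The Bayesian Probit Model
3. Posterior Coresets and Sensitivity Sampling
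4. Concluding Remarks

## 1 Introduction

[Peters, 2021] presents the Bayesian probit model and then studies coresets, which are small weighted subsets that preserve the probit loss up to a factor $1\pm\epsilon$. In general such a subset needs $\Omega(n/\log n)$ points, so that work restricts attention to $\mu$-complex datasets, following [Munteanu et al., 2018]. For these datasets, coresets of size polynomial in $\mu$, $d$, $1/\epsilon$ and $\log n$ are now known [Munteanu et al., 2022, Woodruff and Yasuda, 2023].

This does not settle whether the data can be reduced for Bayesian inference. The loss is usually of order $n$, and the posterior reacts to changes of order one. Relative error guarantees for the loss, which are also the basis of [Huggins et al., 2016] and [Ding et al., 2024], therefore do not control posterior probabilities.

We answer the Bayesian question for bounded covariates. The parameter $\mu$ turns out to be neither necessary nor sufficient. What matters is $\rho$, the largest share of the prior variance of a latent variable that is explained by the covariates. For a Gaussian prior, fixed $\rho\in(0,1)$ and dimension $d\le n^{o(1)}$, we prove the following.

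- Every dataset, separable or not, has a weighted subset of size $n^{\rho+o(1)}$ whose posterior is within any fixed total variation distance of the true one (Theorem 4).
- No summary of any form can achieve distance $1/4$ with fewer than $n^{\rho}/\operatorname{polylog}(n)$ bits, even when $\mu\le6$ and $d=\operatorname{polylog}(n)$ (Theorem 2).
- The exponents of the two bounds agree for every error $n^{-a}$ (Theorem 1).
- The optimal exponent can be attained in time $n^{1+\rho+o(1)}$. For fixed error, the sublinear size $n^{\rho(2-\rho)+o(1)}$ can be attained in time $n^{1+o(1)}$ (Theorem 6).

For example, with covariates in the unit ball and a standard normal prior, about $\sqrt n$ observations are sufficient, and in the worst case necessary.

The latent variable model gives an informal explanation. Suppose that the latent variable of an observation has the wrong sign with probability $1/n$. The most likely way for this to happen splits into an event of probability $n^{-\rho}$ for the parameter and an event of probability $n^{-(1-\rho)}$ for the noise. At a typical parameter value, the loss is then carried by a fraction $n^{-\rho}$ of the observations. This fraction changes with the parameter, and a subset must intersect it.

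The closest earlier work concerns Bayesian coresets with guarantees in Kullback-Leibler divergence. [Naik et al., 2022] and [Campbell, 2024] obtain small coresets under regularity conditions on the log-likelihoods. [Campbell, 2024] also shows limitations of plain importance sampling, and that at least $d$ points are needed in regular models. The lower bounds of [Munteanu et al., 2018], [Woodruff and Yasuda, 2023] and [Dexter et al., 2024] concern the loss function. We know of no earlier sublinear worst-case guarantee for the probit posterior, and of no earlier lower bound that is polynomial in $n$ for bounded $\mu$ and polylogarithmic $d$.

Several ideas come from elsewhere. Comparing posteriors through gradients goes back to [Huggins et al., 2018] and [Campbell and Broderick, 2019]. Our balancing step is the flight phase of [Deville and Tillé, 2004]. The regimes of our exponent resemble those known for importance sampling [Chatterjee and Diaconis, 2018] and for sums of random exponentials [Ben Arous et al., 2005]. Our hard datasets are soft versions of the intersections of many halfspaces studied in [De et al., 2024].

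## 2 The Bayesian Probit Model

### 2.1 Latent Variables and Weighted Posteriors

A dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ consists of $n\ge2$ covariate vectors $x_i\in\mathbb R^d$ and labels $y_i\in\{0,1\}$. In the probit model, $y_i$ records whether the latent variable $Y_i^*\sim\mathcal N(x_i^T\beta,1)$ is positive. As in [Peters, 2021], we write
$$z_i=-(2y_i-1)x_i,\qquad g(u)=-\ln(1-\Phi(u)),$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density.

**Definition 1** (Weighted posterior). *Fix a prior $\mathcal N(m_0,\Sigma_0)$ with $\Sigma_0\succ0$. For $w\in\mathbb R^n_{\ge0}$, let $f_w(\beta)=\sum_iw_ig(z_i^T\beta)$. The weighted posterior $\pi_w$ is the probability measure whose density with respect to the prior is proportional to $e^{-f_w}$. If all weights are one, we write $\pi$.*

**Definition 2** (Bounded dataset). *A dataset is $R$-bounded for the prior if $x_i^T\Sigma_0x_i\le R^2$ for all $i$. We put*
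$$\rho=\frac{R^2}{1+R^2}.$$

Thus $\rho$ bounds $\operatorname{Var}(x_i^T\beta)/\operatorname{Var}(Y_i^*)$ under the prior. It is a prior version of the coefficient of determination of [McKelvey and Zavoina, 1975].

We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. A dataset is *$\mu$-complex* if $\sum_i(z_i^T\beta)_+^2/\sum_i(z_i^T\beta)_-^2$ is defined and at most $\mu$ for all $\beta\ne0$. Throughout, we use
$$L=\ln n,\qquad \ell=1+\sqrt{2L},\qquad h(u)=e^{-u_-^2/2}.$$
The letters $c,C$ denote positive absolute constants, and $C_R$ denotes a constant that depends only on $R$. Their values may change from line to line.

The function $h$ describes the curvature of the loss, as the first lemma shows.

**Lemma 1.** *For $u\le0$ we have $\Phi(u)\le g(u)\le h(u)$. For all $u$,*
$$\tfrac17h(u)\le g''(u)\le(1+u_-)h(u)\le\ell\left(h(u)+\tfrac1n\right).$$

*Proof.* The first claim follows from $v\le-\ln(1-v)\le2v$ on $[0,\frac12]$ and from $\Phi(u)\le\frac12h(u)$ for $u\le0$.

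We have $g'=\phi/(1-\Phi)$ and $g''=g'\cdot(g'-u)$. For $u\le0$, it holds that $\phi(u)\le g'(u)\le2\phi(u)\le h(u)$, and hence
$$\phi(0)\le\phi(u)+|u|\le g'(u)-u\le1+|u|.$$
Since $\phi(0)^2>1/7$, both bounds on $g''$ follow. For $u\ge0$, we use that $g''$ is increasing and smaller than one [Sampford, 1953], and that $g''(0)=4\phi(0)^2$.

The last inequality is clear if $u_-\le\sqrt{2L}$. Otherwise it holds because $(1+v)e^{-v^2/2}$ decreases for $v\ge1$. □

### 2.2 Results from the Literature

Since $g$ is convex, every $\pi_w$ is log-concave, and so are its one-dimensional marginals. We use the following known facts.

**(F1)** If $Q$ is log-concave on $\mathbb R^d$ with covariance $\Sigma_Q$, then every integrable, locally Lipschitz function $\varphi$ satisfies [Kannan et al., 1995, Bobkov, 1999]
$$E_Q|\varphi-E_Q\varphi|\le C\sqrt d\;E_Q\|\Sigma_Q^{1/2}\nabla\varphi\|.$$

**(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [Lovász and Vempala, 2007].

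**(F3)** The covariance of $\pi$ is at most $\Sigma_0$. Moreover, $\pi$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}_\pi(\varphi^2)\le2E_\pi[\nabla\varphi^T\Sigma_0\nabla\varphi]$, where $\operatorname{Ent}(F)=E[F\ln F]-EF\ln EF$ [Bakry et al., 2014].

**(F4)** Let $\xi,\xi'$ be jointly normal, each standard, with correlation $\kappa$. The orthonormal Hermite polynomials satisfy $E[\mathrm{He}_j(\xi)\mathrm{He}_l(\xi')]=\kappa^j1[j=l]$. A polynomial $\varphi$ of degree at most $D$ satisfies $\|\varphi(\xi)\|_4\le3^{D/2}\|\varphi(\xi)\|_2$. Every function $\varphi\ge0$ satisfies $E[\varphi(\xi)\varphi(\xi')]\le\|\varphi(\xi)\|_{1+|\kappa|}^2$ [O'Donnell, 2014].

**(F5)** Let $\operatorname{clip}(v)=\max(-1,\min(1,v))$, and let $\mathcal V$ be an affine space of measurable functions of dimension at most $D$, where $D\ge1$. The class $\{\operatorname{clip}\circ V:V\in\mathcal V\}$ has pseudo-dimension at most $D$. For any probability measure and any fixed radius, it is therefore covered by $e^{O(D)}$ $L_2$-balls with centers in the class [Haussler, 1995].

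## 3 Posterior Coresets and Sensitivity Sampling

We first state what a reduced dataset has to achieve.

**Definition 3** (Posterior coreset). *A vector $w\in\mathbb R^n_{\ge0}$ is an $\epsilon$-posterior coreset if $\operatorname{TV}(\pi_w,\pi)\le\epsilon$. Its size is the number of its nonzero entries. Let $k^*(n,d,R,\epsilon)$ be the smallest size that can be achieved for every Gaussian prior and every $R$-bounded dataset of $n$ observations in dimension $d$.*

The lower bound applies to a wider class of methods. It includes synthetic points, sketches and variational approximations, as long as they are stored in finite precision.

**Definition 4** (Summary). *An $\epsilon$-summary for a family of datasets consists of an encoder that maps datasets to bit strings and a decoder that maps bit strings to probability measures. The two may share randomness. For every dataset in the family, the decoded measure must be within total variation distance $\epsilon$ of the posterior with probability at least $2/3$.*

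For $a\ge0$, define
$$\gamma(a)=\min\left\{1,\ \inf_{1<p\le2}\left(\frac{pR^2}{1+pR^2}+\frac{pa}{p-1}\right)\right\}.\tag{1}$$
With $\tau=\rho+1/(p-1)\ge1+\rho$, the inner expression equals $\rho+(1-\rho)a+\rho(1-\rho)/\tau+a\tau$. Minimizing over $\tau$ gives
$$\gamma(a)=\begin{cases}\left(\sqrt\rho+\sqrt{(1-\rho)a}\right)^2,&0\le a\le a_1:=\frac{\rho(1-\rho)}{(1+\rho)^2},\\[1mm] \frac{2\rho}{1+\rho}+2a,&a_1\le a\le a_2:=\frac{1-\rho}{2(1+\rho)},\\[1mm]1,&a\ge a_2.\end{cases}\tag{2}$$
In particular, $\gamma$ is continuous and $\gamma(0)=\rho$. By (1), we have $\gamma(a)\ge\rho+2a$ for $a\le a_2$. We can now state the main result.

**Theorem 1.** *Fix $R>0$ and $a\ge0$. Let $\epsilon_n\le1/4$ with $\epsilon_n=n^{-a+o(1)}$, and let $(\ln n)^{C_R}\le d_n\le n^{o(1)}$ for a sufficiently large $C_R$. Then*
$$k^*(n,d_n,R,\epsilon_n)=n^{\gamma(a)+o(1)}.$$

We prove the lower bound in Section 3.1 and the upper bound in Sections 3.2 and 3.3.

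### 3.1 Lower Bounds for Coresets and Summaries

**Theorem 2.** *For every $R>0$ there are constants $c_0,c_0'$ such that the following holds for all sufficiently large $n$. All datasets below have $n$ observations, are $6$-complex, and are $R$-bounded for the prior $\mathcal N(0,I)$.*

1. *Let $a\ge0$ and $\epsilon=n^{-a}L^{-c_0}$. There is a family of datasets of dimension at most $5L^3$ for which every $\epsilon$-summary needs $n^{\gamma(a)}/L^4$ bits. Some member has no $\epsilon$-posterior coreset of size less than $n^{\gamma(a)}/L^4$.*
2. *For $\epsilon=1/4$, the same statements hold with the bound $n^\rho/L^{c_0'}$, in dimension at most $L^{c_0'}$.*

In this section, asymptotic notation refers to $n\to\infty$ with $R$ fixed, and it is uniform in $a$. Since $\gamma(a_2)=1$, we may assume $a\le a_2$. We write $\gamma=\gamma(a)$.

**The datasets.** Put
$$k=\lceil n^\gamma/L^2\rceil,\quad m=\lceil n^{1-\gamma}\rceil,\quad t=\sqrt{2(1+R^2)L},\quad\eta=L^{-2},\quad r=\sqrt{R^2-t^2\eta^2}.$$
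Then $km\le4n/L^2$ and $r=R-O(L^{-3})$.

Choose unit vectors $v_1,\dots,v_k$ with $|v_i^Tv_j|\le1/L$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors in dimension $\lceil4L^3\rceil$ have this property with positive probability. We work in their span and add one further coordinate, so that $\beta=(\beta_0,\beta_1)$ with $\beta_0\in\mathbb R$.

For $\omega\in\{-1,1\}^k$, the dataset $\mathcal D_\omega$ has the following vectors $z$:

- *Anchor rows:* $n_+=\lfloor\Phi(-1)n/2\rfloor$ copies of $(\eta,0)$ and $n_-=\lfloor\Phi(1)n/2\rfloor$ copies of $(-\eta,0)$.
- *Signal rows:* for each $i$, $m(2+\omega_i)$ copies of each of $(-t\eta,rv_i)$ and $(-t\eta,-rv_i)$.
- Zero rows, which bring the total to $n$.

All rows have norm at most $R$. Let $P$ be the posterior given only the anchor rows, and put
$$T=\eta\beta_0,\qquad\xi_i=v_i^T\beta_1,\qquad G_i=g(r\xi_i-tT)+g(-r\xi_i-tT).$$
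Under $P$, the vector $\beta_1$ is standard normal and independent of $T$. The posterior $\pi^\omega$ of $\mathcal D_\omega$ has the $P$-density
$$p_\omega=e^{-F_\omega}/Z_\omega,\qquad F_\omega=m\sum_i(2+\omega_i)G_i,\qquad Z_\omega\le1.$$

**Lemma 2.** *Each $\mathcal D_\omega$ is $6$-complex. The event $\mathcal E=\{|T-1|\le1/L,\ 3m\sum_iG_i\le1\}$ has $P(\mathcal E)=1-o(1)$, and on $\mathcal E$ we have $p_\omega\ge1/e$ for all $\omega$.*

*Proof.* Fix $\beta\ne0$ and let $J=m\sum_i(2+\omega_i)r^2\xi_i^2$. Since $kmt^2=o(n)$, the sum of $(z^T\beta)^2$ over all rows is $(\frac12+o(1))nT^2+2J>0$. The inequality $(r|\xi_i|-t|T|)_+^2\ge r^2\xi_i^2/2-t^2T^2$ shows that the sum of $(z^T\beta)_+^2$ is at least $(n_+-o(n))T^2+J/2$. Because $\Phi(-1)>1/7$, this is at least one seventh of the total. Applying this bound to $-\beta$ gives $\mu\le6$.

Under $P$, the density of $T$ is proportional to $e^{-U}$, where
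$$U(T)=T^2/(2\eta^2)+n_+g(T)+n_-g(-T).$$
Lemma 1 gives $U''\ge cn$, and the choice of $n_\pm$ gives $U'(1)=L^4+O(1)$. Hence $E(T-1)^2=O(1/n)$, and $|T-1|\le1/L$ holds with probability $1-o(1)$.

Fix such a value of $T$. Then $(tT)^2/(2(1+r^2))\ge L-2$. We use Lemma 1, the Gaussian tail bound, and the Gaussian integral $Ee^{-(r\xi_i-tT)^2/2}\le e^{-(tT)^2/(2(1+r^2))}$ to obtain
$$E\big[G_i1[r|\xi_i|\le tT]\ \big|\ T\big]\le\frac{2e^2}n,\qquad P\big(r|\xi_i|>tT\ \big|\ T\big)\le\frac{2e^2}n.\tag{3}$$
Since $km\le4n/L^2$, Markov's inequality and a union bound give $P(\mathcal E)=1-o(1)$. Finally, $F_\omega\le1$ on $\mathcal E$. □

Next, we rescale the losses so that their fluctuations have constant size. Let $\delta=1/100$ and $\nu=\delta/k$. For $|T-1|\le1/L$, define $\theta(T)>0$ by
$$E\big[\min(1,\theta(T)mG_i)^2\ \big|\ T\big]=\nu.$$
This number exists by monotonicity and continuity, and it does not depend on $i$. For all other $T$, let $\theta(T)=0$. Put
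$$X_i=\theta(T)mG_i,\qquad\chi_i=\min(1,X_i).$$
For fixed $T$, expand $\chi_i$ in Hermite polynomials of $\xi_i$. Let $\psi_i$ be the part of degree at least $D=\lceil L/\ln L\rceil$.

**Lemma 3.** *There is a constant $c_1=c_1(R)>0$ such that $\theta(T)\le\theta_0:=n^aL^{c_1}$. Moreover, $E[(\chi_i-\psi_i)^2\mid T]=o(\nu)$, uniformly in $T$.*

*Proof.* We condition on a value $T$ with $|T-1|\le1/L$. Put $b=\min(a,a_1)$ and
$$A=\sqrt\rho+\sqrt{(1-\rho)b},\qquad B=\sqrt{1-\rho}-\sqrt{\rho b}\ \ge0.$$
Direct calculation and (2) give
$$RA+B=\sqrt{1+R^2},\qquad A^2+B^2=1+b,\qquad\gamma=A^2+2(a-b).\tag{4}$$

We use the bound $\Phi(-v)\ge ce^{-v^2/2}/(1+v)$ for $v\ge0$ [Gordon, 1941]. It shows that the event $\xi_i\ge\sqrt{2A^2L-6\ln L}$ has probability at least $cn^{-A^2}L^{5/2}$. On this event, $A\ge\sqrt\rho$ and (4) imply
$$r\xi_i-tT\ge-B\sqrt{2L}-O(\ln L/\sqrt L).$$
By Lemma 1, we then have $G_i\ge n^{-B^2}L^{-c_1}$ for a suitable $c_1$, and so
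$$\theta_0mG_i\ge n^{a+1-\gamma-B^2}=n^{-(a-b)}.$$
It follows that
$$kE\min(1,\theta_0mG_i)^2\ge cn^{\gamma-A^2-2(a-b)}\sqrt L=c\sqrt L>\delta,$$
which proves the first claim.

By (3), $\|\chi_i\|_1=O(\theta_0m/n)\le n^{a-\gamma}L^{O(1)}$. We also have $\|\chi_i\|_2=\sqrt\nu\ge cn^{-\gamma/2}$. Since $\gamma\ge\rho+2a$, this gives
$$\|\chi_i\|_{4/3}\le\|\chi_i\|_1^{1/2}\|\chi_i\|_2^{1/2}\le n^{-\rho/4}L^{O(1)}\sqrt\nu.$$
The function $\varphi=\chi_i-\psi_i$ is a polynomial of degree less than $D$. By (F4),
$$\|\varphi\|_2^2=E[\varphi\chi_i]\le3^{D/2}\|\varphi\|_2\|\chi_i\|_{4/3}.$$
The second claim follows because $3^{D/2}=n^{o(1)}$. □

For a function $V$ of $\beta$, define
$$H[V]=\operatorname{clip}\Big(\theta(T)\Big(V-2m\sum_iG_i\Big)\Big),\qquad H_\omega=H[F_\omega]=\operatorname{clip}\Big(\sum_i\omega_iX_i\Big).$$
The next lemma shows that no single function is close to many of the $H_\omega$. Norms and inner products are those of $L_2(P)$.

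**Lemma 4.** *There is a set $\Omega\subseteq\{-1,1\}^k$ of size at least $(\delta/8)2^k$ with the following property. For every $H$ with $\|H\|_2\le1$, at most $e^{-\delta k/1024}2^k$ elements $\omega\in\Omega$ satisfy $\|H-H_\omega\|_2\le\delta/16$.*

*Proof.* We have $\|\psi_i\|_2^2\le\nu$, and (F4) gives $|\langle\psi_i,\psi_j\rangle|\le L^{-D}\nu\le\nu/k$ for $i\ne j$. The Gram matrix of the $\psi_i$ thus has norm at most $2\nu$. With $Y_\omega=\sum_i\omega_i\psi_i$, we get
$$\|Y_\omega\|_2^2\le2\delta\le1,\qquad\sum_i\langle H,\psi_i\rangle^2\le2\nu.\tag{5}$$

Let $\omega$ be uniformly random. We first show that $H_\omega$ correlates with $Y_\omega$. Fix $\beta$ and put $W_i=\sum_{j\ne i}\omega_jX_j$. Then
$$\kappa_i:=E_\omega[\omega_iH_\omega]=\tfrac12E_\omega\Big[\operatorname{length}\big([W_i-X_i,W_i+X_i]\cap[-1,1]\big)\Big].$$
The length is at most $2\chi_i$, and it is at least $\chi_i$ when $|W_i|\le1/2$. Chebyshev's inequality gives
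$$P_\omega(|W_i|>1/2)\le\min\Big(1,4\sum_{j\ne i}X_j^2\Big)\le4\sum_{j\ne i}\chi_j^2.$$
Consequently,
$$0\le\kappa_i\le\chi_i,\qquad\kappa_i\ge\tfrac12\chi_i\Big(1-4\sum_{j\ne i}\chi_j^2\Big).$$

Now condition on a value $T$ with $|T-1|\le1/L$. We have $\chi_i\le1$ and $\nu\ge1/n$. For $j\ne i$, (F4) therefore yields $E[\chi_i^2\chi_j^2]\le\nu^{2/(1+1/L)}\le e^2\nu^2$. Hence
$$E[\chi_i\kappa_i]\ge\nu\left(\tfrac12-2e^2\delta\right)\ge\nu/3.$$
By Lemma 3 and the Cauchy-Schwarz inequality, $E[\psi_i\kappa_i]\ge\nu/3-o(\nu)$. For all other $T$ we have $\psi_i=0$. Summing over $i$ and integrating over $T$ gives
$$E_\omega\langle H_\omega,Y_\omega\rangle=\sum_i\langle\kappa_i,\psi_i\rangle\ge\delta/4.$$

By (5), $\langle H_\omega,Y_\omega\rangle\le1$. The set $\Omega=\{\omega:\langle H_\omega,Y_\omega\rangle\ge\delta/8\}$ therefore has probability at least $\delta/8$. If $\omega\in\Omega$ and $\|H-H_\omega\|_2\le\delta/16$, then $\sum_i\omega_i\langle H,\psi_i\rangle\ge\delta/16$. By Hoeffding's inequality and (5), this has probability at most
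$$\exp\left(-\frac{(\delta/16)^2}{4\nu}\right)=e^{-\delta k/1024}.\qquad□$$

*Proof of Theorem 2.* Let $c_0=c_1+1$, so that $\theta_0\epsilon=1/L$ in part 1. We begin with a counting argument that covers both coresets and summaries.

Let $\mathcal V_1,\dots,\mathcal V_N$ be affine spaces of functions, each of dimension at most $D'$ and closed under adding constants. Suppose that for at least two thirds of the $\omega\in\Omega$, one of the spaces contains a function $V$ with
$$E_P|e^{-V}-p_\omega|\le3\epsilon.\tag{6}$$
We claim that
$$\ln N+D'\ge ck.\tag{7}$$

Put $\tilde V=V-\ln Z_\omega$, which lies in the same space. On $\mathcal E$, Lemma 2 gives
$$|e^{-V}-p_\omega|=p_\omega|e^{F_\omega-\tilde V}-1|\ge\tfrac1{2e}\min(1,|F_\omega-\tilde V|).$$
The difference $|H[\tilde V]-H_\omega|$ is at most $2$ and at most $2\theta_0\min(1,|F_\omega-\tilde V|)$. Therefore
$$\|H[\tilde V]-H_\omega\|_2^2\le24e\,\theta_0\epsilon+4P(\mathcal E^c)=o(1).$$
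By (F5), the functions $H[\tilde V]$ from all spaces together are covered by $Ne^{O(D')}$ balls of radius $\delta/32$. Lemma 4 now gives $\delta/12\le Ne^{O(D')}e^{-\delta k/1024}$, which proves (7).

*Summaries.* Fix the shared randomness so that the summary succeeds for two thirds of $\Omega$. For each bit string, let $q$ be the $P$-density of the absolutely continuous part of the decoded measure. Then $V=-\ln(q+\epsilon)$ satisfies (6) whenever the summary succeeds. Applying (7) to the spaces $V+\mathbb R$ shows that $ck-O(1)$ bits are needed.

*Coresets.* Suppose that every $\mathcal D_\omega$ has a coreset of size at most $k'$. The whole family uses only $2k+3\le n$ distinct rows. For a fixed choice of at most $k'$ of them, the negative logarithm of $d\pi_w/dP$ lies in an affine space of dimension at most $k'+1$. Thus (7) gives $k'\ge ck/L$. This proves part 1.

For part 2, we use the following observation. If $\operatorname{TV}(P_j,Q_j)>2/\sqrt M$ for $j=1,\dots,M$, then the two product measures are at distance greater than $1/2$. To see this, choose events $A_j$ with $P_j(A_j)-Q_j(A_j)>2/\sqrt M$ and count how many of them occur. By Hoeffding's inequality, the distance is at least $1-2e^{-2}$.

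Let $M=\lceil4L^{2c_0}\rceil$. Take the family of part 1 with $a=0$ and $\lfloor n/M\rfloor$ observations. Place $M$ copies of $\mathcal D_\omega$ in orthogonal blocks of coordinates, and fill up with zero rows. The result is $6$-complex and has the posterior $(\pi^\omega)^{\otimes M}$.

Every weighted posterior of this dataset is a product over the blocks. By the observation, a $1/4$-posterior coreset therefore contains a $2/\sqrt M$-posterior coreset for one block.

Given a decoded measure $Q$ within distance $1/4$ of $(\pi^\omega)^{\otimes M}$, choose any $\omega'$ with $\operatorname{TV}(Q,(\pi^{\omega'})^{\otimes M})\le1/4$. By the triangle inequality and the observation, $\operatorname{TV}(\pi^{\omega'},\pi^\omega)\le2/\sqrt M$. This gives a summary of the same length for one block. Since $2/\sqrt M\le L^{-c_0}$, part 1 applies in both cases. □

### 3.2 A Sensitivity Framework for Posteriors

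The usual sensitivity of an observation is a supremum over all parameters. We replace it by a moment under the posterior. Let $\Sigma$ be the covariance of $\pi$, let $\beta$ and $\beta'$ be independent draws from $\pi$, and put
$$u_i=z_i^T\beta,\qquad u_i'=z_i^T\beta',\qquad\sigma_i^2=z_i^T\Sigma z_i.$$

**Definition 5** (Posterior sensitivity). *For $1<p\le2$, the posterior sensitivity of observation $i$ is*
$$\varsigma_i(p)=\sigma_i\,\|g'(u_i)-g'(u_i')\|_p.$$

A bound on an expectation under $\pi$ might overlook regions to which only $\pi_w$ gives mass. The next lemma shows that this cannot happen for gradients.

**Lemma 5.** *For all $w\ge0$ and $\Delta=f_w-f_{(1,\dots,1)}$,*
$$\operatorname{TV}(\pi_w,\pi)\le C\sqrt d\;E_\pi\|\Sigma^{1/2}\nabla\Delta\|.$$

*Proof.* For $s\in[0,1]$, let $Q_s$ be the posterior with weights $1-s+sw_i$. Let $\Sigma_s$ be its covariance and put $\tau(s)=\operatorname{TV}(Q_s,\pi)$. The function $\tau$ is continuous, and $\tau(0)=0$. We apply (F1) to $Q_s$ and $\varphi=d\pi/dQ_s\propto e^{s\Delta}$, which gives
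$$\tau(s)\le C\sqrt d\;E_\pi\|\Sigma_s^{1/2}\nabla\Delta\|.$$

Suppose that $\tau(s)\le1/2$. Consider a linear form with standard deviation $\sigma$ under $\pi$ and $\tilde\sigma$ under $Q_s$. By Chebyshev's inequality, some interval of length $4\sigma$ has probability at least $3/4$ under $\pi$, and hence at least $1/4$ under $Q_s$. By (F2), $\tilde\sigma\le16\sigma$. Thus $\Sigma_s\preceq256\,\Sigma$.

Let $\Gamma=16C\sqrt d\,E_\pi\|\Sigma^{1/2}\nabla\Delta\|$. We have shown that $\tau(s)\le1/2$ implies $\tau(s)\le\Gamma$. If $\Gamma<1/2$, continuity gives $\tau(1)\le\Gamma$. Otherwise, $\tau(1)\le1\le2\Gamma$. □

Independent sampling would create a large error in the linear part of the loss. We remove this error by matching the gradient exactly at one point.

---

**Algorithm 1:** Balanced Sensitivity Sampling

**Input:** A dataset, numbers $q_1,\dots,q_n\in(0,1]$, and a point $\beta'$
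**Output:** A weight vector $w$

1. Set all weights to one. The observations with $q_i=1$ keep this weight.
2. Scan the other observations and split them into groups. Close a group as soon as its values $q_i$ sum to at least one.
3. Independently for each group, repeat the following while more than $d+1$ of its weights are positive.
   - Find a vector $e\ne0$, supported on $d+2$ indices of the group with positive weight, such that $\sum_ie_iq_i=0$ and $\sum_ie_ig'(z_i^T\beta')z_i=0$.
   - Let $\tau_+,\tau_->0$ be maximal with $w+\tau_+e\ge0$ and $w-\tau_-e\ge0$.
   - Move to $w+\tau_+e$ with probability $\tau_-/(\tau_++\tau_-)$, and to $w-\tau_-e$ otherwise.

---

**Theorem 3.** *Let $1<p\le2$. The output of Algorithm 1 has size at most*
$$|\{i:q_i=1\}|+(d+1)\Big(1+\sum_{i:q_i<1}q_i\Big).$$
*If $\beta'$ is drawn from $\pi$, then*
$$E\operatorname{TV}(\pi_w,\pi)\le C\sqrt d\,\Big(\sum_{i:q_i<1}q_i^{1-p}\varsigma_i(p)^p\Big)^{1/p}.$$

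*Proof.* The vector $e$ exists because there are only $d+1$ equations. It has entries of both signs, so $\tau_\pm$ are finite, and every move sets a weight to zero. There are at most $1+\sum_{q_i<1}q_i$ groups, which gives the size bound.

Every move has mean zero, so $E[w_i\mid\beta']=1$. In each group $I$, the sum $\sum_{i\in I}w_iq_i$ keeps its initial value, which is less than two. The gradient at $\beta'$ is preserved as well. With $\zeta_i=(g'(u_i)-g'(u_i'))\Sigma^{1/2}z_i$, this implies
$$\Sigma^{1/2}\nabla\Delta(\beta)=\sum_i(w_i-1)\zeta_i=\sum_I(S_I-E_wS_I),\qquad S_I=\sum_{i\in I}w_i\zeta_i.$$

Fix $\beta$ and $\beta'$. The vectors $S_I$ are independent. Symmetrization with random signs and $p\le2$ give
$$E_w\Big\|\sum_I(S_I-E_wS_I)\Big\|\le2E_w\Big(\sum_I\|S_I\|^2\Big)^{1/2}\le2\Big(\sum_IE_w\|S_I\|^p\Big)^{1/p}.$$
By Jensen's inequality,
$$\|S_I\|^p\le\Big(\sum_{i\in I}w_iq_i\Big)^{p-1}\sum_{i\in I}w_iq_i\frac{\|\zeta_i\|^p}{q_i^p}\le2\sum_{i\in I}w_iq_i^{1-p}\|\zeta_i\|^p.$$
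We take expectations over $w$ and then over $\beta$ and $\beta'$, using $E\|\zeta_i\|^p=\varsigma_i(p)^p$. Lemma 5 completes the proof. □

### 3.3 Constructing the Coreset

#### 3.3.1 Bounding the total leverage

We will bound the sensitivities by the following analogue of the leverage scores.

**Definition 6** (Posterior leverage). *The posterior leverage of observation $i$ is $s_i=\sigma_i^2Eh(u_i)+1/n$.*

**Lemma 6.** *The numbers $\lambda_i=\operatorname{Cov}(u_i,g'(u_i))$ are nonnegative and sum to at most $d$. They satisfy*
$$\sigma_i^2Eh(u_i)\le C(1+\sigma_i\ell)\lambda_i+\sigma_i^2/n.$$
*In particular, $S:=\sum_is_i\le C_R\ell d$ for every $R$-bounded dataset.*

*Proof.* Let $U$ be the negative log-density of $\pi$. Integration by parts gives
$$d=E[(\beta-E\beta)^T\nabla U(\beta)]=\operatorname{tr}(\Sigma_0^{-1}\Sigma)+\sum_i\lambda_i.$$
We can write $\lambda_i=\frac12E[(u_i-u_i')(g'(u_i)-g'(u_i'))]$, where the integrand is nonnegative.

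Assume $\sigma_i>0$, since the remaining inequality is trivial otherwise. Fix a value $u_i$ with $h(u_i)\ge1/n$. Within distance $1/\ell$ of $u_i$, the function $\ln h$ is $\ell$-Lipschitz, so Lemma 1 gives $g''\ge h(u_i)/(7e)$ there. By (F2), $|u_i'-u_i|\ge\sigma_i/4$ holds with probability at least $1/2$. On this event, the integrand is at least
$$\frac{\sigma_i}4\min\Big(\frac{\sigma_i}4,\frac1\ell\Big)\frac{h(u_i)}{7e}\ge\frac{c\,\sigma_i^2h(u_i)}{1+\sigma_i\ell}.$$
The values with $h(u_i)<1/n$ contribute at most $\sigma_i^2/n$ to $\sigma_i^2Eh(u_i)$. This proves the inequality. For an $R$-bounded dataset, (F3) gives $\sigma_i\le R$, and the bound on $S$ follows. □

#### 3.3.2 Bounding the sensitivity

**Lemma 7.** *For $1<p\le2$,*
$$\varsigma_i(p)\le C\ell\sigma_i^2\big(\|h(u_i)\|_p+1/n\big).$$

*Proof.* Let $\varphi$ be a Lipschitz function, and let $M$ be a median of $\varphi(u_i)$. The function $\operatorname{sgn}(\varphi-M)|\varphi-M|^p$ has median zero, and a median minimizes the mean absolute deviation. Applying (F1) in dimension one gives
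$$E|\varphi(u_i)-M|^p\le Cp\,\sigma_iE\big[|\varphi(u_i)-M|^{p-1}|\varphi'(u_i)|\big].$$
By Hölder's inequality,
$$\|\varphi(u_i)-M\|_p\le C\sigma_i\|\varphi'(u_i)\|_p.\tag{8}$$
The claim follows from the choice $\varphi=g'$, the triangle inequality and Lemma 1. □

It remains to compare the $p$-th moment of $h(u_i)$ with its mean. This is the step that produces the exponent. The proof is a variant of Herbst's argument, in the form used in [Aida et al., 1994].

**Lemma 8.** *Let the dataset be $R$-bounded, let $p\ge1$, and put $\alpha=1/(1+pR^2)$. Then*
$$E[h(u_i)^p]\le(Eh(u_i))^{1+(p-1)\alpha}\qquad\text{and}\qquad Eh(u_i)\le h(Eu_i)^{1-\rho}.$$

*Proof.* Write $u=u_i$, and let $\Lambda(q)=-\ln E[h(u)^q]$ for $q>0$. Then $\Lambda'(q)=\frac12E[u_-^2h^q]/E[h^q]$. Since $h'=u_-h$, applying (F3) to $h(u)^{q/2}$ gives
$$\Lambda(q)-q\Lambda'(q)=\frac{\operatorname{Ent}(h^q)}{E[h^q]}\le\frac{q^2R^2}2\,\frac{E[u_-^2h^q]}{E[h^q]}=q^2R^2\Lambda'(q).$$
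This says that $(R^2+1/q)\Lambda(q)$ is nondecreasing.

Comparing $q=p$ with $q=1$ proves the first claim, because $p(1+R^2)/(1+pR^2)=1+(p-1)\alpha$. As $q\to0$, the function tends to $\frac12E[u_-^2]\ge\frac12(Eu)_-^2$. Comparing this limit with $q=1$ proves the second claim. □

#### 3.3.3 The size of the coreset

**Theorem 4.** *Let $1<p\le2$ and $0<\epsilon<1$. For every Gaussian prior, every $R$-bounded dataset has an $\epsilon$-posterior coreset of size at most*
$$n^{\frac{pR^2}{1+pR^2}}\left(\frac{C_Rd^3\ln^2n}{\epsilon}\right)^{\frac p{p-1}}.$$

*Proof.* Let $\alpha=1/(1+pR^2)$. We have $1+(p-1)\alpha\le p$, $\sigma_i\le R$ and $s_i\ge1/n$. Lemmas 7 and 8 therefore give
$$\varsigma_i(p)^p\le C_R\ell^ps_i^{1+(p-1)\alpha}.$$

Take any upper bounds $\tilde s_i\ge s_i$, and run Algorithm 1 with $q_i=\min(1,K\tilde s_i^{\,\alpha})$. If $q_i<1$, then $q_i^{1-p}\varsigma_i(p)^p\le C_R\ell^pK^{1-p}s_i$. By Theorem 3, Lemma 6 and $S\ge1$,
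$$E\operatorname{TV}(\pi_w,\pi)\le C_R\sqrt d\,\ell\,(K^{1-p}S)^{1/p}\le C_R\,d^{3/2}\ell^2K^{-(p-1)/p}.$$
We choose $K=(100\,C_Rd^{3/2}\ell^2/\epsilon)^{p/(p-1)}$. With probability at least $0.99$, the output is then an $\epsilon$-posterior coreset. Its size is at most
$$(d+1)\Big(1+K\sum_i\tilde s_i^{\,\alpha}\Big).\tag{9}$$

For $\tilde s_i=s_i$, Hölder's inequality gives $\sum_is_i^\alpha\le n^{1-\alpha}S^\alpha\le C_R\ell d\,n^{1-\alpha}$. Since $p/(p-1)\ge2$, the factor $C_R\ell d^2$ can be absorbed into the power, which gives the stated bound. □

*Proof of Theorem 1.* Define $a_n^+$ by $n^{a_n^+}=C_Rd_n^3L^2/\epsilon_n$, so that $a_n^+\to a$. Theorem 4, the trivial bound $k^*\le n$ and (1) give $k^*\le n^{\gamma(a_n^+)}$.

For the lower bound, we add zero coordinates to the datasets of Theorem 2 to reach dimension $d_n$. This changes no total variation distance. If $a=0$, we use part 2 of that theorem. If $a>0$, we use part 1 with the number $a_n^-\to a$ defined by $\epsilon_n=n^{-a_n^-}L^{-c_0}$. The continuity of $\gamma$ completes the proof. □

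The power of $n$ is caused only by observations whose linear predictor is still uncertain under the posterior. The next theorem makes this precise. It needs no bound on $R$, so it also covers vague priors.

**Theorem 5.** *Let $0<\epsilon<1$. For every Gaussian prior, every dataset has an $\epsilon$-posterior coreset of size at most*
$$\big|\{i:\sigma_i>c/\sqrt{\ln n}\}\big|+Cd^4\epsilon^{-2}\ln n.$$

*Proof.* Let $I$ be the set of indices with $\sigma_i\le c/\sqrt L$. We apply (8) with $\varphi=h$ and $p=2$. A median of $h(u_i)$ is at most $2Eh(u_i)$, and $|h'|\le\ell(h+1/n)$ by Lemma 1. For $i\in I$ and sufficiently small $c$, this gives
$$\|h(u_i)\|_2\le2Eh(u_i)+\tfrac12\big(\|h(u_i)\|_2+1/n\big).$$
Lemma 7 now yields $\varsigma_i(2)\le C\ell s_i$ for $i\in I$, and Lemma 6 yields $\sum_{i\in I}s_i\le Cd$.

Put $q_i=\min(1,Ks_i)$ for $i\in I$ and $q_i=1$ otherwise. By Theorem 3, the expected distance is at most $Cd\ell/\sqrt K$, and the size is at most $n-|I|+(d+1)(1+CdK)$. The choice $K=(Cd\ell/\epsilon)^2$ proves the claim. □

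#### 3.3.4 Two algorithms

It remains to compute upper bounds on the posterior leverages. We count real arithmetic operations, evaluations of elementary functions and of $\Phi$, and draws of uniform random numbers at unit cost.

**Theorem 6.** *Fix $R>0$ and $a\ge0$. Consider $R$-bounded datasets with $d\le n^{o(1)}$ and $|x_i^Tm_0|\le n^{O(1)}$, and let $\epsilon=n^{-a+o(1)}<1$. With probability at least $0.9$, an $\epsilon$-posterior coreset can be computed*

1. *of size $n^{\gamma(a)+o(1)}$ in time $n^{1+\rho+o(1)}$;*
2. *of size $n^{\rho(2-\rho)+o(1)}$ in time $n^{1+o(1)}$, if $a=0$.*

*Proof.* After standardizing the prior, the negative log-density of $\pi$ is $1$-strongly convex and $(1+nR^2)$-smooth, and its gradient at the origin has norm $n^{O(1)}$. Such a density can be sampled up to total variation distance $n^{-3}$ with $\operatorname{poly}(d,L)$ evaluations and further operations [Lovász and Vempala, 2006]. One draw therefore costs $n^{1+o(1)}$. We use fewer than $n^2$ draws, so treating them as exact costs $o(1)$ in probability. Algorithm 1 takes time $O(nd^3)$, and we run it with a fresh draw $\beta'$.

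By (F2) and Chebyshev's inequality, each of the events
$$|u_i-u_i'|<\sigma_i/8,\qquad|u_i-u_i'|>3\sigma_i,\qquad|u_i-Eu_i|>2R$$
has probability at most $1/4$. Medians over $O(L)$ draws thus give, with probability $1-o(1)$ and for all $i$ at once, numbers $\hat\sigma_i\in[\sigma_i,24\sigma_i]$ and $\hat u_i$ with $|\hat u_i-Eu_i|\le2R$.

If $a>0$, we choose the minimizing $p$ in (1). If $a=0$, we let $p$ tend to one so slowly that $K=n^{o(1)}$.

*Part 1.* Put $p'=1+1/\sqrt L$ and $\alpha'=1/(1+p'R^2)$. Let $\hat h_i$ be the mean of $h(u_i)$ over
$$M=\big\lceil32L\,2^{\sqrt L}n^{1-\alpha'}\big\rceil=n^{\rho+o(1)}$$
draws, and set $\tilde s_i=\hat\sigma_i^2(4\hat h_i+1/n)+1/n$.

If $\bar h=Eh(u_i)$ is at most $1/n$, then clearly $\tilde s_i\ge s_i$. Otherwise, let $\tau=2^{\sqrt L}\bar h^{\alpha'}$. Lemma 8 gives
$$E\big[h(u_i)1[h(u_i)>\tau]\big]\le\tau^{1-p'}\bar h^{1+(p'-1)\alpha'}=\bar h/2.$$
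The Chernoff bound for $\min(h(u_i),\tau)$ then shows
$$P(\hat h_i<\bar h/4)\le e^{-M\bar h/(16\tau)}\le n^{-2}.$$
So all $\tilde s_i$ are valid upper bounds with probability $1-o(1)$. By Markov's inequality, $\sum_i\tilde s_i\le C_RS$ with probability at least $0.99$. The size bound follows from (9) and Hölder's inequality.

*Part 2.* Set $\tilde s_i=\hat\sigma_i^2h(\hat u_i+2R)^{1-\rho}+1/n$. Since $h$ is nondecreasing, the second claim of Lemma 8 gives $\tilde s_i\ge s_i$.

For the other direction, note that $Eh(u_i)\ge\frac34h(Eu_i-2R)$, and that $h(v+6R)\le e^{O(\sqrt L)}h(v)+1/n$ for all $v$. Hence $\sigma_i^2h(\hat u_i+2R)\le n^{o(1)}s_i$, which implies $\tilde s_i\le n^{o(1)}s_i^{1-\rho}$. Since $\alpha\to1-\rho$, Hölder's inequality bounds (9) by $n^{1-(1-\rho)^2+o(1)}$. □

In both constructions $q_i\ge1/n$, so all weights are at most $2n$. The same sampler therefore applies to $\pi_w$. Once a coreset of size $k$ has been computed, each further approximate posterior draw costs $k\,n^{o(1)}$, and the full dataset is no longer needed.

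## 4 Concluding Remarks

Preserving the probit loss and preserving the probit posterior are governed by different quantities. For fixed $R$ and $d\le n^{o(1)}$, datasets with no small coreset for the loss still have posterior coresets of size $n^{\rho+o(1)}$. Conversely, the datasets of Theorem 2 have loss coresets of polylogarithmic size, but their posteriors need $n^{\rho-o(1)}$ bits. The logarithmic size that [Peters, 2021] sets as the goal for data reduction is therefore impossible for the posterior in the worst case, even when $\mu$ is bounded.

Two questions remain open. First, we have not optimized the dependence on $d$, and our exponents are only shown to match for $\operatorname{polylog}(n)\le d\le n^{o(1)}$. Second, both algorithms use pilot draws from the full posterior, and the one that attains the optimal exponent takes superlinear time. We do not know whether the optimal exponent can be reached in almost linear time for every $R$.
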